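# Approximating a fixed number of two-stage flowshops under makespan constraint is equivalent to k-SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selecting jobs of maximum total profit that can be completed on $m$ identical two-stage flowshops by a common deadline. Tong, Xu and Zhang proposed an approximation scheme for fixed $m$ and asked how far it can be improved. For integer data, fixed $m\ge1$ and fixed $\epsilon\in(0,1/2)$, we prove that $(1-\epsilon)$-approximation is equivalent to $k$-SUM with $k=\lceil1/\epsilon\rceil-1$. The equivalence loses only factors polylogarithmic in the number of jobs and the largest input number. Thus ratio $2/3$ is achievable in near-linear time, and every larger ratio is at least as hard as 3-SUM. Our running time contains a factor $2^{O(m/\epsilon)}$, which under the Satisfiability Hypothesis cannot be lowered to $2^{O((m/\epsilon)^{1-\gamma})}$ for any $\gamma>0$. Unless P = NP, there is no FPTAS for one flowshop and no PTAS when $m$ is part of the input. Unless FPT = W[1], there is no EPTAS for any fixed $m$.

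## 1 Introduction

In the *$(m,2)$-Flowshop-Packing* problem we are given $m$ identical two-stage flowshops, a deadline $D$, and $n$ jobs. Job $j$ needs $a_j$ time units on the first machine of a flowshop and then $b_j$ units on its second machine. It earns profit $p_j$ if it finishes by time $D$, and the total profit is to be maximized. Chen et al. [2] introduced the problem to model cloud servers that read data from disk and then transmit it.

A polynomial-time approximation scheme (PTAS) earns at least $1-\epsilon$ times the optimum, in polynomial time for each fixed $\epsilon>0$. It is an EPTAS if its running time on an instance $I$ is $f(\epsilon)|I|^{O(1)}$, and an FPTAS if $f$ is polynomial in $1/\epsilon$.

Dawande et al. [3] obtained ratio $1/3-\epsilon$ for one flowshop. Chen et al. obtained $1/2-\epsilon$ for fixed $m$ and $1/3-\epsilon$ in general. Tong, Xu and Zhang [1] proposed a PTAS for fixed $m$, whose analysis calls for time $n^{O(m/\epsilon)}$ to reach ratio $1-\epsilon$. They asked whether there is an EPTAS, whether one flowshop admits an FPTAS, and whether the problem is APX-hard when $m$ is part of the input.

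We answer these three questions and identify the cost of every ratio between $1/2$ and $1$. Let the data be integers bounded by $W$, and let $\tilde O$ hide factors polylogarithmic in $nW$. For fixed $m$ and $k\ge2$, every ratio in $\left(\frac{k-1}{k},\frac{k}{k+1}\right]$ has the same time complexity as $k$-SUM, up to such factors. In particular, the best exponent of $n$ does not depend on $m$. Under the Satisfiability Hypothesis (SH, see Section 2), the product $m/\epsilon$ must nevertheless appear in an exponent, with power $1-o(1)$.

**Table 1.** Results for integer data. New results are in bold.

| Setting | Hardness | Algorithm |
|---|---|---|
| fixed $m$, ratio $2/3$ | **larger ratios are 3-SUM-hard** | **time $\tilde O(n)$** |
| fixed $m$, ratio in $\left(\frac{k-1}{k},\frac{k}{k+1}\right]$ | **$k$-SUM-hard** | **$\tilde O(1)$ calls to $k$-SUM; time $\tilde O(n^{\lceil k/2\rceil})$** |
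| fixed $m\ge1$, variable $\epsilon$ | **no FPTAS unless P = NP** (known for $m\ge2$ [1]); **no EPTAS unless FPT = W[1]** | PTAS ([1]; see Section 3) |
| $m$ part of the input | **APX-hard; no scheme with time $2^{O((m/\epsilon)^{1-\gamma})}\lvert I\rvert^{O(m+1/\epsilon)}$ under SH** | ratio $1/3-\epsilon$ [2] |

The lower bounds come from a family of jobs in which a flowshop can complete $k$ jobs only if their labels sum to zero. Most of the work lies in showing that this example is the hardest one. Removing a job $j$ shortens a schedule by at least $\min\{a_j,b_j\}$. Roughly, we take the $k+1$ jobs of a flowshop for which this quantity is largest and give up the least profitable. The time gained pays for rounding the other jobs. Only $k$ jobs must then be chosen exactly, and $k$-SUM finds them.

We also show by example that the single-flowshop algorithm stated in [1] does not have its claimed guarantee. The existence of a PTAS for fixed $m$ remains true, and our proof does not rely on [1].

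**Organization.** Section 2 discusses related work and Section 3 collects facts about makespans. Sections 4 and 5 prove the lower bounds for fixed and variable $m$. Section 6 gives the matching scheme, and Section 7 lists open questions.

## 2 Related Work

**The two-dimensional Knapsack problem.** Kulik and Shachnai [4] excluded an EPTAS for this problem, unless FPT = W[1], by adding a number to one weight of an item and subtracting it from the other. Section 4 adapts their idea. With many bins the problem has no PTAS unless P = NP [5].

The closest work is that of Bringmann, Kulik and Węgrzycki [6]. For one two-dimensional knapsack they prove equivalence with $k$-SUM, for the same $k$, up to a factor $n^{O(1)}$. They also obtain time $\tilde O(n^{\lceil k/2\rceil})$ unless $1/\epsilon$ is an odd integer, and hence ratio $2/3-\delta$ in near-linear time. We use their ideas of generating slack by a linear program and keeping representative sets of cheap items. Like them, we turn inequalities into equations by a technique from [7].

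Our equivalence handles the sequencing constraints and several flowshops, loses no polynomial factor, and covers the boundary ratios. On integer inputs it also sharpens their two-dimensional results (see the end of Section 6). Their algorithms, unlike ours, accept real inputs and do not depend on $W$.

**Hardness assumptions.** The $k$-SUM problem asks whether one can choose an integer from each of $k$ lists of length at most $n$ so that the sum is zero. Meeting in the middle takes time $\tilde O(n^{\lceil k/2\rceil})$. This was recently improved for odd $k\ge3$ and polynomially bounded integers [8, 9]. Our equivalence holds whatever the true complexity of $k$-SUM is.

Refutations of the Exponential Time Hypothesis have also been announced (see [10]), and we do not use it. We use the weaker *Satisfiability Hypothesis* [10, 11]: for no $\gamma>0$ can 3-SAT with $\nu$ clauses be decided in time $2^{O(\nu^{1-\gamma})}$.

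## 3 Preliminary

**Definition 1.** An instance consists of $m$ and integers $D,a_j,b_j\in[0,W]$ and $p_j\in[1,W]$ for $j\in[n]=\{1,\dots,n\}$. A job set is *feasible* if one flowshop can complete it by time $D$. The goal is to find $m$ disjoint feasible sets of maximum total profit, denoted OPT.

Put $\mu_j=\min\{a_j,b_j\}$, and extend $a,b,p,\mu$ additively to sets and sequences.

**Theorem 1** (Johnson [12]). *The makespan of a job set is minimized by using the following order on both machines: first the jobs with $a_j\le b_j$ by nondecreasing $a_j$, then the others by nonincreasing $b_j$.*

The makespan of a sequence $\sigma=(j_1,\dots,j_h)$ is
$$C(\sigma)=\max_{t\in[h]}\Big\{\sum_{i\le t}a_{j_i}+\sum_{i\ge t}b_{j_i}\Big\},\tag{1}$$
with $C(\emptyset)=0$. For a set, $C$ denotes the minimum makespan. Grouping the terms of (1) gives, for a concatenation,
$$C(PHQ)=\max\{C(P)+b(H)+b(Q),\ a(P)+C(H)+b(Q),\ a(P)+a(H)+C(Q)\}.\tag{2}$$

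We use the following vectors, compared coordinatewise:
$$\ell(S)=(a(S),b(S),C(S)),\qquad s(S)=(a(S),b(S),\mu(S)),\qquad \mathbf D=(D,D,D).$$
A set is feasible exactly when $\ell(S)\le\mathbf D$. Inserting a job $x$ into a sequence adds $a_x$ or $b_x$ to every existing term of (1). Hence, for both sequences and sets,
$$\ell(S-x)\le\ell(S)-s(\{x\}).\tag{3}$$

**Lemma 1.** *Let $G$ and $R$ be disjoint job sets. If $G\cup R$ is feasible, then $\ell(G)+s(R)\le\mathbf D$. Conversely, if this inequality holds, then $G\cup R$ is feasible after deleting a job of $R$ with largest $\mu$ (no deletion is needed if $R=\emptyset$).*

*Proof.* The first claim follows from (3). For the second, let $z$ be the deleted job. Let $P$ consist of the jobs of $R-z$ with $a_j\le b_j$, and $Q$ of the others, each in any order. By (1), $C(P)\le b(P)+\mu_z$ and $C(Q)\le a(Q)+\mu_z$. Run $P$, then $G$ in Johnson's order, then $Q$. The three terms of (2) are at most $b(G)+b(R)$, $C(G)+\mu(R)$ and $a(G)+a(R)$. ∎

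**Example.** Algorithm 1 of [1] guesses $(1+\epsilon)/\epsilon$ profitable jobs and a critical job. It solves a linear program that bounds only the critical job's term of (1), and discards the rounded solution if it is infeasible.

Take unit profits and, in Johnson's order, two jobs $(0,D)$, then $D-1$ jobs $(1,1)$, then two jobs $(D,0)$. The middle jobs show that $\mathrm{OPT}\ge D-1$. For every guess, either the first two or the last two jobs have coefficient zero in the constraint. Every optimal solution of the program therefore takes both, and they overload a machine. All rounded solutions are discarded, so the algorithm returns at most $(1+\epsilon)/\epsilon$ jobs. Its ratio tends to zero as $D$ grows.

Finally, we *encode* a vector $v\in\{-V,\dots,V\}^d$ as the integer $\sum_iv_i(kV+1)^{i-1}$. At most $k$ such vectors sum to zero if and only if their encodings do. Indeed, the first nonzero coordinate of the sum could not be divisible by $kV+1$.

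## 4 Lower bound for a fixed number of flowshops

Let $k\ge2$ and $U\ge1$ be integers, and put $B=6kU$ and $D=(2k+1)B+U$. Each job has unit profit, an integer *label* $x\in[-U,U]$, and one of three roles.

| Role | $a$ | $b$ | Nominal times |
|---|---|---|---|
| opener | $U-x$ | $5B-U+2x$ | $(0,5)$ |
| inner | $2B-x$ | $2B+x$ | $(2,2)$ |
| closer | $5B-U-2x$ | $U+x$ | $(5,0)$ |

**Lemma 2.** *A set of $k$ such jobs is feasible if and only if it has exactly one opener, exactly one closer, and label sum zero. No larger set is feasible.*

*Proof.* Each processing time differs from $B$ times its nominal value by at most $3U$. For $k$ jobs, each term of (1) has $k+1$ summands, and $3U(k+1)+U<B$. A feasible $k$-set therefore has nominal makespan at most $2k+1$.

Suppose it has $o$ openers and $c$ closers. Its nominal machine loads are $2k+3c-2o$ and $2k+3o-2c$, so $3c-2o\le1$ and $3o-2c\le1$. Adding gives $o+c\le2$, and the only solutions are $(0,0)$ and $(1,1)$. The first is impossible because $k$ inner jobs have nominal makespan $2k+2$.

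Now consider a $k$-set with one opener, one closer and label sum $X$. Johnson's order starts with the opener and ends with the closer. Their terms in (1) are $D+X$ and $D-X$. Every other term has nominal value $2k-2$ and is below $D$. The makespan is thus $D+|X|$.

A feasible set of $k+1$ jobs would contain an opener and a closer. Deleting one or the other would give feasible $k$-sets with different numbers of openers, a contradiction. ∎

By encoding, Lemma 2 also applies to vector labels.

**Theorem 2.** *Let $m\ge1$ and $k\ge2$. A $k$-SUM instance with lists of at most $n$ integers of $L$ bits reduces to a unit-profit instance with $m$ flowshops, at most $mkn$ jobs, and numbers of $O(k(L+\log k))$ bits. If the answer is yes, then $\mathrm{OPT}=mk$. Otherwise $\mathrm{OPT}\le m(k-1)$. The reduction takes time $mn(kL)^{O(1)}$.*

*Proof.* Let $e_1,\dots,e_{k-1}$ be the unit vectors of $\mathbb Z^{k-1}$. A number $y$ in list $i$ gives $m$ copies of one job:

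- an opener labelled $ye_1-\sum_{t=2}^{k-1}e_t$, if $i=1$;
- an inner job labelled $ye_1+e_i$, if $1<i<k$;
- a closer labelled $ye_1$, if $i=k$.

By Lemma 2, the feasible $k$-sets are exactly those that take one number from each list with sum zero. If one exists, its copies fill all flowshops. Otherwise each flowshop completes at most $k-1$ jobs. ∎

**Corollary 1.** *For every fixed $m\ge1$, even with unit profits, there is no FPTAS unless P = NP and no EPTAS unless FPT = W[1].*

*Proof.* Taking $\epsilon=1/(k+1)$ separates the two cases of Theorem 2. The $k$-SUM problem is W[1]-hard with parameter $k$ [13]. It is NP-hard when $k$ is part of the input, since lists $\{0,y_i\}$ and one list $\{-t\}$ express Subset Sum. ∎

## 5 Lower bounds when the number of flowshops is part of the input

We use Dinur's PCP theorem [14], combined with the linear-size occurrence reduction of [15], in the following form. There are constants $\beta\in(0,1)$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to 3-CNF formulas $\varphi$ with $M\le\nu(\log\nu)^{O(1)}$ clauses, such that:

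- each variable occurs at most $\Delta$ times in $\varphi$;
- satisfiable formulas remain satisfiable;
- if the original formula is unsatisfiable, every assignment violates at least $\beta M$ clauses of $\varphi$.

**Lemma 3.** *Given such a formula $\varphi$ and $g\in[M]$, put $m=\lceil M/g\rceil$ and $k=2+g\Delta$. In time $M^{O(1)}$ one can construct a unit-profit instance with $m$ flowshops such that $\mathrm{OPT}=mk$ if $\varphi$ is satisfiable, and $\mathrm{OPT}\le(1-\frac{\beta}{2k})mk$ otherwise.*

*Proof.* Divide the clauses into $m$ blocks of size at most $g$. A *conflict* is a pair of occurrences of opposite literals. Labels have one coordinate for each clause and one for each conflict. We create:

- for each block, an opener labelled $-\sum_c e_c$, summing over its clauses;
- for each literal occurrence in a clause $c$, an inner job labelled $e_c-\sum_t e_t$, summing over the conflicts that contain the occurrence;
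- for each conflict $t$, one inner job labelled $e_t$, called its *token*;
- $m$ closers and $mk$ inner *fillers*, all labelled zero.

Suppose $\varphi$ is satisfiable, and choose a true occurrence in each clause. Give each block a flowshop containing its opener, a closer, its chosen occurrences and their tokens. These are at most $2+g\Delta$ jobs, and we add fillers to reach $k$. No token is needed twice, since two true literals do not conflict. Each label sum is zero, so $\mathrm{OPT}=mk$.

Conversely, consider any solution and call a flowshop *full* if it has $k$ jobs. A full flowshop contains one opener. The clause coordinates force it to contain an occurrence from every clause of that opener's block. The conflict coordinates force it to contain all tokens of its occurrences, and prevent it from containing both members of a conflict. Tokens are unique, so occurrences on different full flowshops do not conflict either.

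One assignment therefore satisfies all blocks whose openers are on full flowshops. If $\varphi$ is unsatisfiable, at least $\beta M/g\ge\beta m/2$ blocks are not of this kind. At least that many flowshops are not full, so the profit is at most $mk-\beta m/2$. ∎

**Theorem 3.** *Let $m$ be part of the input. The following hold even with unit profits.*

1. *For some constant $\epsilon_0>0$, achieving ratio $1-\epsilon_0$ is NP-hard.*
2. *Under SH, for no $\gamma\in(0,1)$ is there a scheme achieving ratio $1-\epsilon$ in time $2^{O((m/\epsilon)^{1-\gamma})}|I|^{O(m+1/\epsilon)}$.*

*Proof.* Taking $\epsilon=\beta/(3k)$ separates the cases of Lemma 3. For the first claim, use $g=1$. For the second, use $g=\lceil\sqrt M\rceil$. Then $m$ and $1/\epsilon$ are $O(\sqrt M)$, and $|I|=M^{O(1)}$. The scheme would decide the formula in time $2^{O(M^{1-\gamma}+\sqrt M\log M)}$, contradicting SH. ∎

## 6 A matching PTAS for the (m,2)-Flowshop-Packing problem

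Let $\epsilon\in(0,1/2)$ and set
$$k=\lceil1/\epsilon\rceil-1,\qquad \delta=\frac1{2(k+1)},\qquad N=17(k+1)m,\qquad \lambda=\frac{\log_2(2nW)}{\epsilon}.$$
We will achieve ratio $1-2\delta=k/(k+1)\ge1-\epsilon$.

A computation has *cost* $\Lambda$ if it takes time $\Lambda n$ plus at most $\Lambda$ calls to $k$-SUM. Each call has lists of at most $n$ integers of $O(k\log(knW))$ bits.

**Lemma 4.** *Suppose we are given $h\le k$ lists of at most $n$ jobs and $O(k)$ constraints $\sum_{i=1}^hy_i(j_i)\le c$, with integer data of absolute value $O(nW)$. At cost $\lambda^{O(k)}$ we can find a most profitable choice of one job $j_i$ from each list satisfying the constraints, or report that none exists.*

*Proof.* The case $h=0$ is a direct check. Otherwise write a constraint as $\sum_iz_i>0$, where $z_1=c+1-y_1(j_1)$ and $z_i=-y_i(j_i)$ for $i>1$. For $t\ge0$ put $Z_t=\sum_i\lfloor z_i/2^t\rfloor$.

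If some $Z_t$ is positive, then $\sum_i z_i>0$. Conversely, suppose $Z_0>0$. Since $Z_t\le0$ once $2^t>\max_i|z_i|$, there is a last $t$ with $Z_t>0$. For this $t$ we have $Z_t\le2Z_{t+1}+h\le h$. The constraint therefore holds exactly when $Z_t=v$ for some $t=O(\log(2nW))$ and some $v\in[h]$.

Enumerate a pair $(t,v)$ for every constraint. Each of the $\lambda^{O(k)}$ resulting systems asks for one vector per list with a prescribed sum. Subtract that sum from the vectors of the first list, encode the vectors, and add $k-h$ lists $\{0\}$. This gives a $k$-SUM instance.

A lower bound on profit is one more constraint, so binary search finds the optimal profit. Repeatedly halving the lists recovers a solution with $O(k\log(2n))$ further tests. ∎

Given a threshold $\tau$, call a job *cheap* if $p_j<\tau$ and *expensive* otherwise. An *allocation* is a tuple of $m$ disjoint sets of cheap jobs. The next lemma follows the approach of [6].

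**Lemma 5.** *In time $n\lambda^{O(m)}$ we can compute a family $\mathcal R$ of $\lambda^{O(m)}$ allocations with the following property. For every allocation $(R_f)_{f\in[m]}$, some $(R'_f)\in\mathcal R$ satisfies $s(R'_f)\le s(R_f)$ for all $f$, and*
$$\sum_fp(R'_f)\ge(1-\delta)\sum_fp(R_f)-3m\tau.$$

*Proof.* For each $f$, maximize $\sum_j p_jx_j$ over $x\in[0,1]^{R_f}$ subject to $\sum_j x_js(\{j\})\le(1-\delta)s(R_f)$. The optimum is at least $(1-\delta)p(R_f)$, and an optimal vertex has at most three fractional coordinates. Dropping them gives a set $R_f^\circ$ with
$$s(R_f^\circ)\le(1-\delta)s(R_f),\qquad p(R_f^\circ)\ge(1-\delta)p(R_f)-3\tau.$$

To compute $\mathcal R$, place the cheap jobs at the leaves of a binary tree of height at most $d=\lceil\log_2(2n)\rceil$, and put $\eta=\delta/d$. Classify allocations by the $3m$ coordinates of their $s$-vectors. For each coordinate, record that it is zero, or record the interval $[(1+\eta)^i,(1+\eta)^{i+1})$ containing it. There are $\lambda^{O(m)}$ classes.

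A leaf stores the $m+1$ allocations of its job. An internal node forms the componentwise unions of one stored allocation from each child, and keeps a most profitable one in each class. Let $\mathcal R$ be the family at the root (only the empty allocation if there are no cheap jobs).

By induction, every allocation of the jobs below a node of height $i$ has a stored counterpart with at least the same profit, whose coordinates are larger by a factor of at most $(1+\eta)^i$. Apply this to $(R_f^\circ)$ and use $(1+\eta)^d(1-\delta)\le e^\delta(1-\delta)\le1$. ∎

Now suppose the expensive jobs are coloured with $N$ colours. A set or sequence of them is *colourful* if its colours are distinct.

Fix $\theta\in\{\frac12,1,2,4,\dots\}$ and $\pi\in\{1,2,4,\dots\}$, both at most $W$. Round processing times up to multiples of $u=\theta/(2N)$, and profits down to multiples of $\delta\pi/N$. A tilde marks quantities computed from these rounded values.

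A *prefix* is a colourful sequence of jobs with $a_j<2\theta$ and $p_j<2\pi$. A *suffix* is defined in the same way with $b_j$ in place of $a_j$. One sequence *dominates* another if it has the same colour set, the same $\tilde p$, and no larger $\tilde a$, $\tilde b$ or $\tilde C$.

**Lemma 6.** *In time $n2^{O(N)}\lambda^{O(1)}$ we can compute $2^{O(N)}$ prefixes such that every prefix is dominated by one of them. The same holds for suffixes.*

*Proof.* The *key* of a prefix consists of its colour set and the values $\tilde p$, $\tilde a$ and $\tilde C-\tilde b$. The last two are multiples of $u$, and
$$0\le\tilde C-\tilde b\le\tilde a\le2\theta N=4N^2u.$$
There are $O(N^2/\delta)$ values of $\tilde p$, and $1/\delta\le N$. Hence there are $2^{O(N)}$ keys. Among prefixes with the same key, one with smallest $\tilde b$ dominates the others.

Start with the empty prefix and proceed by length. Extend each stored prefix by each eligible job of an unused colour, and keep an extension with smallest $\tilde b$ for each key. Appending the same job preserves domination, because
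$$\tilde C(Pj)=\max\{\tilde C(P),\ \tilde a(P)+\tilde a_j\}+\tilde b_j.$$
The claim follows by induction on length. For suffixes, reverse the sequences and exchange the two stages. ∎

We next define the *top* $T(G)$ of a job set $G$. In Johnson's order, $\mu$ is nondecreasing along the first group of jobs and nonincreasing along the second. Start with an empty block between the groups. Repeatedly extend it by an adjacent job of largest $\mu$, until it has $\min\{k+1,|G|\}$ jobs. This block is $T(G)$.

Johnson's order is now $P\,T(G)\,Q$, where $\mu_j=a_j$ on $P$ and $\mu_j=b_j$ on $Q$. No job outside the top has larger $\mu$ than a job inside it.

**Lemma 7.** *Let $\Gamma\subseteq[N]$, and let $r$ be an integer vector with $0\le r\le\mathbf D$. Call $G$ admissible if it is colourful, uses only colours in $\Gamma$, and satisfies $\ell(G)+r\le\mathbf D$. At cost $2^{O(N)}\lambda^{O(k)}$ we can find an admissible set $G'$ such that, for every admissible $G$,*
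$$p(G')\ge(1-2\delta)\,p(T(G))+(1-\delta)\,p(G\setminus T(G)).$$

*Proof.* Enumerate $\theta$, $\pi$, a stored prefix $P'$, a stored suffix $Q'$, and a sequence of $h\le k$ further colours. Require all colours involved to be distinct and to lie in $\Gamma$. For each choice, find a most profitable sequence $H'$ with these $h$ colours such that $\ell(P'H'Q')+r\le\mathbf D$.

By (1) and (2), this condition consists of $h+4$ constraints of the kind in Lemma 4. Return the job set of the most profitable sequence $P'H'Q'$ found. It is admissible, and the empty sequence is always a candidate. The cost bound follows from $(N+1)^k\le2^{O(N)}\lambda^{O(k)}$.

Let $G$ be admissible. If $|G|\le k$, take $P'$ and $Q'$ empty. Then $G$ in Johnson's order is a valid choice of $H'$, and we are done.

Otherwise write its Johnson order as $PTQ$, with $T=T(G)$. Delete a least profitable job $x$ from $T$, leaving a sequence $H$ of $k$ jobs. Then $p(H)\ge(1-2\delta)p(T)$, and (3) gives
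$$\ell(PHQ)\le\ell(G)-(\mu_x,\mu_x,\mu_x).\tag{4}$$
Choose $\theta$ with $\theta\le\mu_x<2\theta$, or $\theta=\frac12$ if $\mu_x=0$. Choose $\pi$ with $\pi\le\max_{j\in P\cup Q}p_j<2\pi$, or $\pi=1$ if $P\cup Q$ is empty. Then $P$ is a prefix and $Q$ is a suffix. Let $P'$ and $Q'$ be stored sequences that dominate them.

Round the processing times in $P$ and $Q$ only. If $\mu_x>0$, their total increases by at most $2Nu=\theta\le\mu_x$. If $\mu_x=0$, nothing changes, since integers are multiples of $u=1/(4N)$. By (4), the rounded sequence has $\ell$-vector at most $\ell(G)$.

By (2), replacing the rounded $P,Q$ with the rounded $P',Q'$ does not increase this vector. Neither does undoing the rounding. Thus $\ell(P'HQ')+r\le\mathbf D$. The colour sets are unchanged, so $H$ is a valid choice of $H'$.

Finally, if $P\cup Q$ is nonempty, then
$$p(P')+p(Q')\ge\tilde p(P)+\tilde p(Q)\ge p(P\cup Q)-\delta\pi\ge(1-\delta)p(P\cup Q).$$
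Adding the bound on $p(H)$ proves the lemma. ∎

Colour coding [16] keeps the choices for different flowshops disjoint. By [17], one can construct $2^{O(N)}\log(2n)$ colourings with $N$ colours, in time $2^{O(N)}n\log(2n)$, such that every set of at most $N$ jobs is colourful under one of them.

**Algorithm 1.**

1. For each $\tau\in\{1,2,4,\dots\}$ with $\tau\le2W$, compute $\mathcal R$ by Lemma 5.
2. For each such $\tau$, each colouring, and each $(R'_f)\in\mathcal R$ with $s(R'_f)\le\mathbf D$ for all $f$:
   - (a) For every $f\in[m]$ and $\Gamma\subseteq[N]$, apply Lemma 7 with $r=s(R'_f)$ to obtain $G'(f,\Gamma)$.
   - (b) Choose disjoint $\Gamma_1,\dots,\Gamma_m$ maximizing $\sum_fp(G'(f,\Gamma_f))$.
   - (c) Give flowshop $f$ the jobs $G'(f,\Gamma_f)\cup R'_f$, deleting a job of $R'_f$ with largest $\mu$ if $R'_f\ne\emptyset$.
3. Return the most profitable solution found.

**Theorem 4.** *For all $m\ge1$ and $\epsilon\in(0,1/2)$, Algorithm 1 deterministically finds a solution of profit at least $\frac{k}{k+1}\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$, at cost*
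$$\Lambda=2^{O(m/\epsilon)}\lambda^{O(m+1/\epsilon)}.$$
*In particular, it can be implemented in time $2^{O(m/\epsilon)}\lambda^{O(m+1/\epsilon)}n^{\lceil k/2\rceil}$.*

*Proof.* The sets in step 2(c) are disjoint, and they are feasible by Lemma 1. Step 2(b) takes $O(m3^N)$ operations by dynamic programming over $f$ and the set of colours used so far. The cost bound now follows from Lemmas 5 and 7. Meeting in the middle gives the time bound.

Fix an optimal solution. Let $\tau$ be the smallest threshold for which it has at most $N$ expensive jobs. Such a threshold exists because the largest one exceeds $W$. Let $G_f$ and $R_f$ be its expensive and cheap jobs on flowshop $f$.

Take the allocation $(R'_f)$ supplied by Lemma 5 and a colouring under which $\bigcup_fG_f$ is colourful. By Lemma 1,
$$\ell(G_f)+s(R'_f)\le\ell(G_f)+s(R_f)\le\mathbf D.$$
Each $G_f$ is therefore admissible for its own colour set, and these colour sets are a valid choice in step 2(b).

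Put $T=\bigcup_fT(G_f)$ and $Z=\mathrm{OPT}-p(T)$. Step 2(c) loses at most $m\tau$, so Lemmas 5 and 7 give profit at least
$$(1-2\delta)p(T)+(1-\delta)Z-4m\tau.$$

If $\tau=1$, there are no cheap jobs and the last term can be omitted. If $\tau>1$, minimality implies that more than $N$ jobs of the optimum have profit at least $\tau/2$. At least $N-(k+1)m=16(k+1)m$ of them lie outside $T$. Hence $Z\ge8(k+1)m\tau$, that is, $4m\tau\le\delta Z$. In both cases the profit is at least $(1-2\delta)\mathrm{OPT}$. ∎

On the instances of Theorem 3(2), all factors of the running time other than $2^{O(m/\epsilon)}$ are bounded by $|I|^{O(m+1/\epsilon)}$. Under SH, that factor therefore cannot be replaced by $2^{O((m/\epsilon)^{1-\gamma})}$. For the dependence on $n$, we obtain an unconditional equivalence.

**Theorem 5.** *Fix $m\ge1$, $\epsilon\in(0,1/2)$ and $\alpha\ge1$, and let $k=\lceil1/\epsilon\rceil-1$. The following are equivalent.*

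1. *$(m,2)$-Flowshop-Packing with integer data bounded by $W$ can be $(1-\epsilon)$-approximated in time $n^\alpha(\log nW)^{O(1)}$.*
2. *$k$-SUM on integers of absolute value at most $W$ can be solved in time $n^\alpha(\log nW)^{O(1)}$.*

*Proof.* Since $k<1/\epsilon$, we have $1-\epsilon>(k-1)/k$. Theorem 2 thus shows that the first statement implies the second. Theorem 4 gives the converse, because $\Lambda=(\log nW)^{O(1)}$ and the calls use numbers of $O(\log nW)$ bits. ∎

For fixed $m$, taking $\epsilon=1/3$ gives ratio $2/3$ in time $\tilde O(n)$. If also $W=n^{O(1)}$, taking $\epsilon=1/4$ and using the 3-SUM algorithm of [8] in Theorem 4 gives ratio $3/4$ in truly subquadratic time.

**Remark.** Replace $\mathbf D$ by $(D,D,2D)$ and call $S$ feasible when $\ell(S)\le\mathbf D$. Since $C\le a+b$, this means exactly that $a(S)\le D$ and $b(S)\le D$. Lemma 1 remains true: the first claim follows from (3), and the second is immediate. The proofs of Lemmas 4–7 and Theorem 4 are unchanged. After scaling the two capacities to be equal, Theorem 4 therefore also holds for two-dimensional Knapsack with $m$ identical bins. For $m=1$ and integer data, this replaces the factor $n^{O(1)}$ in [6, Theorem 1.5] by $(\log nW)^{O(1)}$.

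## 7 Conclusion

For a fixed number of two-stage flowshops and integer data, the time needed for a ratio above $1/2$ can change polynomially only at $2/3,3/4,4/5,\dots$. On each of the resulting intervals it equals the complexity of one $k$-SUM problem, up to polylogarithmic factors. Under the stated assumptions, none of the three stronger approximation schemes asked about in [1] exists.

We leave the following questions open.

1. What is the best polynomial-time ratio when $m$ is part of the input? We have not optimized the constant in Theorem 3.
2. Can ratio $2/3$ be achieved in near-linear time when $m$ is part of the input?
3. Does Theorem 5 extend to real inputs, with no dependence on $W$?
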